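# A direct proof of dissipative stabilization conditions for linear distributed delay systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng and Nguang gave linear matrix inequalities (LMIs) whose solutions yield a stabilizing and dissipative state feedback for a linear distributed delay system. In their theorem the delay is constant, the kernels are generated by a linear differential equation with constant coefficients, and the quadratic supply rate is negative definite in the output. We give a short, self-contained proof of this theorem under the same hypotheses. The synthesis LMI is evaluated at one vector built from the closed loop trajectory, and the resulting identity gives both dissipativity and exponential stability. No intermediate matrix inequality, Projection Lemma or Liapunov-Krasovskiĭ stability theorem is needed. A second evaluation proves their robust theorem for linear fractional uncertainties with full block constraints, and shows that its separate well-posedness LMI can be omitted.

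## 1. Introduction

Distributed delays model systems whose evolution depends on a whole segment of their past. In the time domain such systems are commonly studied with Liapunov-Krasovskiĭ functionals [11], which integral inequalities reduce to LMIs. The Bessel-Legendre inequality [14] is a standard tool of this kind, and it has recently been applied to the dissipativity analysis of nonlinear delay systems [4].

Controller synthesis is harder than analysis, because the gain multiplies the parameters of the functional. Feng and Nguang [5, Theorem 1] obtained convex synthesis conditions for kernels containing polynomial, trigonometric and exponential functions. Their proof first derives a bilinear matrix inequality and enlarges it by a Schur complement. It then constructs an auxiliary inequality in order to apply the Projection Lemma [10], restricts the slack variable, and performs congruence transformations. Stability is deduced from the Liapunov-Krasovskiĭ theorem. The passage from a bilinear inequality through the Projection Lemma is retained in [6, Chapter 2] and in the more general framework of [8], which also establishes exponential stability.

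Slack terms can also be read as expressions that vanish along trajectories. This is the idea of Fridman's descriptor method [9], applied to distributed delays in [16], and of the approach of de Oliveira and Skelton [3]. The closest short synthesis argument that we know is due to Barreau, Gouaisbaut and Seuret [1, Corollaries 1 and 2]. It treats a pointwise input delay without a supply rate, and it combines a previously established stability theorem with an elimination lemma and a congruence transformation.

In this paper we prove [5, Theorem 1] directly from its final LMI. We use the functional of [5] in the coordinates $\boldsymbol y=X^{-1}\boldsymbol x$, where $X$ is the slack variable. At a suitable vector, the quadratic form of the LMI then equals the derivative of the functional, minus the supply rate, plus a nonnegative least-squares residual. The same residual bounds the functional from both sides, so stability follows by integration.

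The ingredients are known. The vanishing slack term comes from [3, 9], and the least-squares view of the integral inequality is developed in [7]. Exponential decay of a functional is deduced from Bessel-type LMIs in, for example, [2]. Our contribution is to arrange these ideas so that one identity replaces the chain of matrix inequalities. The only result on delay equations that we quote is the existence and uniqueness of solutions.

Section 2 states the problem and the one lemma needed for the main theorem. Section 3 proves that theorem and its robust version, and Section 4 concludes. Since the synthesis LMIs are unchanged, we refer to [5] for numerical examples.

**Notation:** $\mathbb S^n$ is the set of real symmetric $n\times n$ matrices, and $\mathbf{Sy}(X):=X+X^\top$. A block determined by symmetry is written $*$, and $\mathsf O$ is a zero block. The symbols $\mathbf{col}$, $\mathbf{row}$, $\oplus$ and $\otimes$ denote vertical stacking, horizontal stacking, the direct sum and the Kronecker product. We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. The space $\mathcal C$ consists of the continuous functions $[-r,0]\to\mathbb R^n$, with the uniform norm $\|\cdot\|_\infty$. Finally, $\boldsymbol x_t(\tau):=\boldsymbol x(t+\tau)$ for $\tau\in[-r,0]$.

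## 2. Preliminaries and Problem Formulations

Let $r>0$ be constant. The plant is

$$
\begin{aligned}
\dot{\boldsymbol x}(t)&=A_1\boldsymbol x(t)+A_2\boldsymbol x(t-r)+\int_{-r}^0\widetilde A_3(\tau)\boldsymbol x(t+\tau)\,\mathsf d\tau+B_1\boldsymbol u(t)+B_2\boldsymbol w(t),\\
\boldsymbol z(t)&=C_1\boldsymbol x(t)+C_2\boldsymbol x(t-r)+\int_{-r}^0\widetilde C_3(\tau)\boldsymbol x(t+\tau)\,\mathsf d\tau+D_1\boldsymbol u(t)+D_2\boldsymbol w(t),
\end{aligned}\tag{1}
$$

with state $\boldsymbol x(t)\in\mathbb R^n$, input $\boldsymbol u(t)\in\mathbb R^p$, output $\boldsymbol z(t)\in\mathbb R^m$, disturbance $\boldsymbol w\in\mathcal L_2([0,\infty);\mathbb R^q)$ and initial condition $\boldsymbol x_0=\boldsymbol\phi\in\mathcal C$.

**Assumption 1.** There are linearly independent, continuously differentiable functions $m_1,\dots,m_\rho$ on $[-r,0]$ and constant matrices $\mathsf M,A_3,C_3$ such that

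$$
\boldsymbol m'(\tau)=\mathsf M\boldsymbol m(\tau),\qquad \widetilde A_3(\tau)=A_3M(\tau),\qquad \widetilde C_3(\tau)=C_3M(\tau),
$$

where $\boldsymbol m:=\mathbf{col}_{i=1}^\rho m_i$ and $M(\tau):=\boldsymbol m(\tau)\otimes I_n$.

For $\mathbf c\ne\mathbf 0$, the function $\mathbf c^\top\boldsymbol m$ is continuous and not identically zero, so its square has a positive integral. Hence we may define

$$
\mathsf F:=\left(\int_{-r}^0\boldsymbol m(\tau)\boldsymbol m^\top(\tau)\,\mathsf d\tau\right)^{-1}\succ0,\qquad \widehat{\mathsf M}:=\mathsf M\otimes I_n. \tag{2}
$$

The closed loop system is (1) with $\boldsymbol u(t)=K\boldsymbol x(t)$. It has a unique solution that is continuous on $[-r,\infty)$, is locally absolutely continuous on $[0,\infty)$, and satisfies the differential equation almost everywhere [12, Section 6.1]. If $\boldsymbol w$ is continuous, the equation holds at every $t\ge0$, with a right derivative at $t=0$.

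Performance is measured by the supply rate

$$
\mathsf s(\boldsymbol z,\boldsymbol w)=-\boldsymbol z^\top J_1^{-1}\boldsymbol z-2\boldsymbol z^\top J_2\boldsymbol w-\boldsymbol w^\top J_3\boldsymbol w, \tag{3}
$$

where $J_1\succ0$, $J_2\in\mathbb R^{m\times q}$ and $J_3\in\mathbb S^q$, as in [5, Theorem 1].

**Definition 1** ([5, 15])**.** The closed loop system is *dissipative* with respect to (3) if there is a differentiable functional $\mathsf v:\mathcal C\to[0,\infty)$ such that, along every solution,

$$
\frac{\mathsf d}{\mathsf dt}\mathsf v(\boldsymbol x_t)\le\mathsf s(\boldsymbol z(t),\boldsymbol w(t)) \tag{4}
$$

at each $t\geq 0$ where the differential equation holds. Its origin is *globally exponentially stable* if there are $\alpha,\beta>0$ such that $\|\boldsymbol x(t)\|^2\le\beta e^{-\alpha t}\|\boldsymbol\phi\|_\infty^2$ for all $t\ge0$ and $\boldsymbol\phi\in\mathcal C$ when $\boldsymbol w\equiv\mathbf 0$.

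The latter property implies uniform global asymptotic stability. We also need Bessel's inequality, in the form used in [5, Lemma 5].

**Lemma 1.** *Let Assumption 1 hold, let $\boldsymbol f\in\mathcal C$, and put $\boldsymbol\xi:=\int_{-r}^0M(\tau)\boldsymbol f(\tau)\,\mathsf d\tau$. The linear function*

$$
\mathsf b(W):=\int_{-r}^0\boldsymbol f^\top(\tau)W\boldsymbol f(\tau)\,\mathsf d\tau-\boldsymbol\xi^\top(\mathsf F\otimes W)\boldsymbol\xi,\qquad W\in\mathbb S^n, \tag{5}
$$

*is nonnegative for $W\succeq0$. Consequently, $W_1\preceq W_2$ implies $\mathsf b(W_1)\le\mathsf b(W_2)$.*

*Proof.* See Appendix A. ■

## 3. Main Results on Controller Synthesis

For an invertible $X\in\mathbb R^{n\times n}$, put

$$
\boldsymbol y(t):=X^{-1}\boldsymbol x(t),\qquad \boldsymbol\xi(t):=\int_{-r}^0M(\tau)\boldsymbol y(t+\tau)\,\mathsf d\tau,\qquad \boldsymbol\psi(t):=\mathbf{col}\big[\boldsymbol y(t),\boldsymbol\xi(t)\big]. \tag{6}
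$$

Our storage functional is

$$
\mathsf v(\boldsymbol x_t):=\boldsymbol\psi^\top(t)\begin{bmatrix}P&Q\\ *&R\end{bmatrix}\boldsymbol\psi(t)+\int_{-r}^0\boldsymbol y^\top(t+\tau)\big[S+(\tau+r)U\big]\boldsymbol y(t+\tau)\,\mathsf d\tau. \tag{7}
$$

It is a bounded quadratic form on $\mathcal C$. In particular it is differentiable, and $\mathsf v(\boldsymbol\phi)\le c\|\boldsymbol\phi\|_\infty^2$ for some $c>0$.

Conditions (8)–(10) below are (21)–(23) of [5], with the accents on the decision variables omitted.

**Theorem 1** ([5, Theorem 1])**.** *Let Assumption 1 hold, let the supply rate be (3) with $J_1\succ0$, and fix $\eta_1,\eta_2,\epsilon_1,\dots,\epsilon_\rho\in\mathbb R$. Suppose that $P,S,U\in\mathbb S^n$, $Q\in\mathbb R^{n\times\rho n}$, $R\in\mathbb S^{\rho n}$, $X\in\mathbb R^{n\times n}$ and $V\in\mathbb R^{p\times n}$ satisfy*

$$
\boldsymbol\Pi:=\begin{bmatrix}P&Q\\ *&R+\mathsf F\otimes S\end{bmatrix}\succ0,\qquad S\succ0,\qquad U\succ0, \tag{8}
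$$

$$
\boldsymbol\Theta:=\mathbf{Sy}\big(\widetilde{\mathbf I}^\top\mathbf Y\big)+\begin{bmatrix}\mathsf O_n&\mathbf P\\ *&\boldsymbol\Phi\end{bmatrix}\prec0, \tag{9}
$$

*where*

$$
\begin{aligned}
\widetilde{\mathbf I}&:=\begin{bmatrix}I_n&\eta_1I_n&\eta_2I_n&\mathbf{row}_{i=1}^\rho\epsilon_iI_n&\mathsf O_{n\times q}&\mathsf O_{n\times m}\end{bmatrix},\\
\mathbf Y&:=\begin{bmatrix}-X&A_1X+B_1V&A_2X&A_3(I_\rho\otimes X)&B_2&\mathsf O_{n\times m}\end{bmatrix},\\
\mathbf Z&:=\begin{bmatrix}C_1X+D_1V&C_2X&C_3(I_\rho\otimes X)&D_2&\mathsf O_m\end{bmatrix},\\
\mathbf N&:=\begin{bmatrix}M(0)&-M(-r)&-\widehat{\mathsf M}&\mathsf O_{\rho n\times(q+m)}\end{bmatrix},\\
\mathbf P&:=\begin{bmatrix}P&\mathsf O_n&Q&\mathsf O_{n\times(q+m)}\end{bmatrix},\\
\boldsymbol\Phi&:=\mathbf{Sy}\left(\begin{bmatrix}Q\\ \mathsf O_{n\times\rho n}\\ R\\ \mathsf O_{(q+m)\times\rho n}\end{bmatrix}\mathbf N+\begin{bmatrix}\mathsf O_{(2n+\rho n)\times m}\\ J_2^\top\\ I_m\end{bmatrix}\mathbf Z\right)\\
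&\qquad+\Big[(S+rU)\oplus(-S)\oplus(-\mathsf F\otimes U)\oplus J_3\oplus(-J_1)\Big].
\end{aligned}\tag{10}
$$

*Then $X$ is invertible. With $K=VX^{-1}$, the closed loop system is dissipative with respect to (3), and its origin is globally exponentially stable, hence globally asymptotically stable, for $\boldsymbol w\equiv\mathbf 0$.*

*Proof.* The first diagonal block of $\boldsymbol\Theta$ is $-X-X^\top\prec0$, so $X$ is invertible. Take a closed loop solution and a time $t$ at which the differential equation holds. We omit the argument $t$, and $\mathsf b$ denotes (5) for $\boldsymbol f=\boldsymbol y_t$.

*Part 1: the identity.* Write the integrals in (6) and (7) over $[t-r,t]$. Since $M'=\widehat{\mathsf M}M$, the Leibniz rule shows that they are continuously differentiable in $t$ and gives

$$
\dot{\boldsymbol\xi}=M(0)\boldsymbol y-M(-r)\boldsymbol y(t-r)-\widehat{\mathsf M}\boldsymbol\xi, \tag{11}
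$$

$$
\begin{aligned}
\dot{\mathsf v}={}&2\dot{\boldsymbol y}^\top(P\boldsymbol y+Q\boldsymbol\xi)+2(Q^\top\boldsymbol y+R\boldsymbol\xi)^\top\dot{\boldsymbol\xi}\\
&+\boldsymbol y^\top(S+rU)\boldsymbol y-\boldsymbol y^\top(t-r)S\boldsymbol y(t-r)-\int_{-r}^0\boldsymbol y_t^\top(\tau)U\boldsymbol y_t(\tau)\,\mathsf d\tau.
\end{aligned}\tag{12}
$$

Define

$$
\boldsymbol\chi:=\mathbf{col}\big[\boldsymbol y,\ \boldsymbol y(t-r),\ \boldsymbol\xi,\ \boldsymbol w,\ J_1^{-1}\boldsymbol z\big],\qquad \boldsymbol\zeta:=\mathbf{col}\big[\dot{\boldsymbol y},\ \boldsymbol\chi\big].
$$

We have $\boldsymbol x=X\boldsymbol y$, $\boldsymbol u=V\boldsymbol y$ and $\int_{-r}^0M(\tau)\boldsymbol x_t(\tau)\,\mathsf d\tau=(I_\rho\otimes X)\boldsymbol\xi$. Thus (1) and (11) read

$$
\mathbf Y\boldsymbol\zeta=\mathbf 0,\qquad \mathbf Z\boldsymbol\chi=\boldsymbol z,\qquad \mathbf N\boldsymbol\chi=\dot{\boldsymbol\xi}.
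$$

Substitution in (9) and (10) gives

$$
\begin{aligned}
\boldsymbol\zeta^\top\boldsymbol\Theta\boldsymbol\zeta={}&2\dot{\boldsymbol y}^\top(P\boldsymbol y+Q\boldsymbol\xi)+2(Q^\top\boldsymbol y+R\boldsymbol\xi)^\top\dot{\boldsymbol\xi}\\
&+\boldsymbol y^\top(S+rU)\boldsymbol y-\boldsymbol y^\top(t-r)S\boldsymbol y(t-r)-\boldsymbol\xi^\top(\mathsf F\otimes U)\boldsymbol\xi\\
&+2(J_2\boldsymbol w+J_1^{-1}\boldsymbol z)^\top\boldsymbol z+\boldsymbol w^\top J_3\boldsymbol w-\boldsymbol z^\top J_1^{-1}\boldsymbol z.
\end{aligned}
$$

By (5) and (12), the first two lines sum to $\dot{\mathsf v}+\mathsf b(U)$. By (3), the last line is $-\mathsf s$. Therefore

$$
\mathsf s-\dot{\mathsf v}=-\boldsymbol\zeta^\top\boldsymbol\Theta\boldsymbol\zeta+\mathsf b(U). \tag{13}
$$

*Part 2: its consequences.* Since $0\preceq(\tau+r)U\preceq rU$ on $[-r,0]$, definitions (5) and (7) give

$$
\boldsymbol\psi^\top\boldsymbol\Pi\boldsymbol\psi+\mathsf b(S)\ \le\ \mathsf v\ \le\ \boldsymbol\psi^\top\boldsymbol\Pi\boldsymbol\psi+r\,\boldsymbol\xi^\top(\mathsf F\otimes U)\boldsymbol\xi+\mathsf b(S+rU). \tag{14}
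$$

These bounds hold for every history in $\mathcal C$. By (8) and Lemma 1, there is thus a constant $\delta>0$ with $\mathsf v(\boldsymbol\phi)\ge\delta\|\boldsymbol\phi(0)\|^2$ on $\mathcal C$.

Choose $\mu>0$ with $\boldsymbol\Theta\preceq-\mu I$. Then choose $\alpha>0$ so small that

$$
\alpha\big(\|\boldsymbol\Pi\|+r\|\mathsf F\otimes U\|\big)\le\mu,\qquad \alpha(S+rU)\preceq U.
$$

The vectors $\boldsymbol\psi$ and $\boldsymbol\xi$ are subvectors of $\boldsymbol\zeta$. Hence (14), Lemma 1 and (13) yield

$$
0\le\alpha\mathsf v\le\mu\|\boldsymbol\zeta\|^2+\mathsf b(U)\le\mathsf s-\dot{\mathsf v}. \tag{15}
$$

This proves (4). If $\boldsymbol w\equiv\mathbf 0$, then $\mathsf s\le0$, so $\dot{\mathsf v}\le-\alpha\mathsf v$. As $t\mapsto\mathsf v(\boldsymbol x_t)$ is locally absolutely continuous, we conclude that

$$
\delta\|\boldsymbol x(t)\|^2\le\mathsf v(\boldsymbol x_t)\le e^{-\alpha t}\mathsf v(\boldsymbol\phi)\le c\,e^{-\alpha t}\|\boldsymbol\phi\|_\infty^2.\qquad\blacksquare
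$$

**Remark 1.** The table records what replaces each step of the original proof.

| Step in [5] | Replacement |
|---|---|
| Bilinear inequality in a second set of variables | Not needed |
| Schur complement | The entry $J_1^{-1}\boldsymbol z$ of $\boldsymbol\zeta$ |
| Auxiliary inequality, null spaces and Projection Lemma | The equation $\mathbf Y\boldsymbol\zeta=\mathbf 0$ |
| Congruence transformations of both conditions | Writing (7) in terms of $\boldsymbol y$ |
| Liapunov-Krasovskiĭ theorem | Integration of (15) |

Using only the easy direction of the Projection Lemma, in the manner of [1], would shorten the third step of [5] but leave the others in place. The longer derivation in [5] does explain how the LMI was found, and it shows that an unstructured slack variable adds no conservatism. Neither point is part of the theorem.

**Remark 2.** The functional (7) and the constants $c,\delta,\alpha$ depend only on $r$, $\boldsymbol m$, the decision variables and $\mu$. They are therefore common to all plants for which the same decision variables give $\boldsymbol\Theta\preceq-\mu I$.

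### 3.1. Controller synthesis under linear fractional uncertainties

List the plant matrices as

$$
(T_1,\dots,T_{10}):=(A_1,B_1,A_2,A_3,B_2,C_1,D_1,C_2,C_3,D_2).
$$

In the uncertain plant of [5], each $T_i$ is replaced by

$$
T_i+G_i(I-\Delta_iF_i)^{-1}\Delta_iH_i,\qquad\text{where}\quad \Xi_i^{-1}+\mathbf{Sy}(\Lambda_i\Delta_i)+\Delta_i^\top\Gamma_i\Delta_i\succeq0. \tag{16}
$$

The constant matrices $\Delta_i$ are unknown. The other matrices are given and have compatible sizes, with $\Xi_i\succ0$ and $\Gamma_i$ symmetric.

Let $\boldsymbol\Delta,\mathbf F,\boldsymbol\Xi,\boldsymbol\Lambda,\boldsymbol\Gamma$ be the direct sums of $\Delta_i,F_i,\Xi_i,\Lambda_i,\Gamma_i$ over $i=1,\dots,10$. The constraints in (16) become

$$
\boldsymbol\Xi^{-1}+\mathbf{Sy}(\boldsymbol\Lambda\boldsymbol\Delta)+\boldsymbol\Delta^\top\boldsymbol\Gamma\boldsymbol\Delta\succeq0. \tag{17}
$$

With $\nu:=2n+\rho n+q$ and $\widetilde{\mathbf J}:=\begin{bmatrix}\mathsf O_{m\times(3n+\rho n)}&J_2&I_m\end{bmatrix}$, define

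$$
\begin{aligned}
\mathbf G&:=\begin{bmatrix}\widetilde{\mathbf I}^\top&\widetilde{\mathbf J}^\top\end{bmatrix}\Big(\big[\mathbf{row}_{i=1}^5G_i\big]\oplus\big[\mathbf{row}_{i=6}^{10}G_i\big]\Big),\\[2pt]
\mathbf H&:=\begin{bmatrix}\mathbf{col}[H_1X,H_2V]\oplus H_3X\oplus H_4(I_\rho\otimes X)\oplus H_5\\ \mathbf{col}[H_6X,H_7V]\oplus H_8X\oplus H_9(I_\rho\otimes X)\oplus H_{10}\end{bmatrix}\begin{bmatrix}\mathsf O_{\nu\times n}&I_\nu&\mathsf O_{\nu\times m}\end{bmatrix},\\[2pt]
\mathbf L(\kappa)&:=\begin{bmatrix}\boldsymbol\Theta&\mathbf G+\kappa\mathbf H^\top\boldsymbol\Lambda&\kappa\mathbf H^\top\\ *&\kappa\,\mathbf{Sy}(\mathbf F^\top\boldsymbol\Lambda)+\kappa\boldsymbol\Gamma&\kappa\mathbf F^\top\\ *&*&-\kappa\boldsymbol\Xi\end{bmatrix}.
\end{aligned}\tag{18}
$$

The next lemma is the elementary direction of the full block S-procedure. Obtaining well-posedness from the same inequality is standard in that theory [13].

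**Lemma 2.** *Let $\boldsymbol\Xi\succ0$ and $\mathbf L(\kappa)\preceq-\mu I$, where $\kappa,\mu>0$. For every $\boldsymbol\Delta$ satisfying (17), the matrix $I-\boldsymbol\Delta\mathbf F$ is invertible and*

$$
\boldsymbol\Theta_{\boldsymbol\Delta}:=\boldsymbol\Theta+\mathbf{Sy}\big[\mathbf G(I-\boldsymbol\Delta\mathbf F)^{-1}\boldsymbol\Delta\mathbf H\big]\preceq-\mu I. \tag{19}
$$

*Proof.* See Appendix B. ■

**Theorem 2.** *In the setting of Theorem 1, suppose that (8) holds and that $\mathbf L(\kappa)\prec0$ for some $\kappa>0$. Then $X$ is invertible and every plant in (16) is well defined. With $K=VX^{-1}$, each of the closed loop systems is dissipative with respect to (3) and globally exponentially stable for $\boldsymbol w\equiv\mathbf 0$. The storage functional and the stability constants are independent of the uncertainty.*

*Proof.* Since $\boldsymbol\Theta$ is a diagonal block of $\mathbf L(\kappa)$, it is negative definite, so $X$ is invertible. Choose $\mu>0$ with $\mathbf L(\kappa)\preceq-\mu I$. By Lemma 2, all the inverses in (16) exist.

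The plant matrices enter $\boldsymbol\Theta$ only through

$$
\mathbf{Sy}\Big(\widetilde{\mathbf I}^\top\mathbf Y+\widetilde{\mathbf J}^\top\begin{bmatrix}\mathsf O_{m\times n}&\mathbf Z\end{bmatrix}\Big).
$$

Let $\mathbf H_i$ be the block row of $\mathbf H$ that contains $H_i$. The replacement (16) adds $\sum_{i=1}^5G_i(I-\Delta_iF_i)^{-1}\Delta_i\mathbf H_i$ to $\mathbf Y$, and it adds the corresponding sum over $i=6,\dots,10$ to $\begin{bmatrix}\mathsf O_{m\times n}&\mathbf Z\end{bmatrix}$. It therefore turns $\boldsymbol\Theta$ into $\boldsymbol\Theta_{\boldsymbol\Delta}$. The result follows from (19), Theorem 1 and Remark 2. ■

**Remark 3.** The condition $\mathbf L(\kappa)\prec0$ is the second inequality in [5, (62)], so Theorem 2 contains [5, Theorem 2]. The first inequality in [5, (62)], imposed there for well-posedness, is not needed. Neither is the restriction $\Gamma_i\preceq0$.

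## 4. Conclusion

Under its original hypotheses, the synthesis theorem of Feng and Nguang follows from the identity (13) and the bounds (14). The argument uses the Leibniz rule and Bessel's inequality, and it gives dissipativity and exponential decay together. One further evaluation of a quadratic form proves the robust theorem with one LMI fewer.

## Appendix A. Proof of Lemma 1

*Proof.* We use the least-squares argument of [5, 7, 14], with all integrals over $[-r,0]$. Write $\boldsymbol\xi=\mathbf{col}_{i=1}^\rho\boldsymbol\xi_i$, where $\boldsymbol\xi_i=\int m_i\boldsymbol f$, and put $\boldsymbol g:=\sum_{i,j}\mathsf F_{ij}m_i\boldsymbol\xi_j$. By (2), $\int m_k\boldsymbol g=\boldsymbol\xi_k$ for every $k$. Expanding the right-hand factor $\boldsymbol g$ in each integral below, we get

$$
\int\boldsymbol f^\top W\boldsymbol g=\int\boldsymbol g^\top W\boldsymbol g=\sum_{i,j}\mathsf F_{ij}\,\boldsymbol\xi_i^\top W\boldsymbol\xi_j=\boldsymbol\xi^\top(\mathsf F\otimes W)\boldsymbol\xi.
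$$

Hence $\mathsf b(W)=\int(\boldsymbol f-\boldsymbol g)^\top W(\boldsymbol f-\boldsymbol g)$, which is nonnegative for $W\succeq0$. ■

## Appendix B. Proof of Lemma 2

*Proof.* Let $\mathbf a,\mathbf d$ be any vectors with $(I-\boldsymbol\Delta\mathbf F)\mathbf d=\boldsymbol\Delta\mathbf H\mathbf a$. Put $\mathbf h:=\mathbf H\mathbf a+\mathbf F\mathbf d$, so that $\mathbf d=\boldsymbol\Delta\mathbf h$. The quadratic form of $\mathbf L(\kappa)$ at $\mathbf{col}[\mathbf a,\mathbf d,\boldsymbol\Xi^{-1}\mathbf h]$ equals

$$
\mathbf a^\top\boldsymbol\Theta\mathbf a+2\mathbf a^\top\mathbf G\mathbf d+\kappa\big(\mathbf h^\top\boldsymbol\Xi^{-1}\mathbf h+2\mathbf h^\top\boldsymbol\Lambda\mathbf d+\mathbf d^\top\boldsymbol\Gamma\mathbf d\big).
$$

The expression in parentheses is nonnegative by (17). Therefore

$$
\mathbf a^\top\boldsymbol\Theta\mathbf a+2\mathbf a^\top\mathbf G\mathbf d\le-\mu\big(\|\mathbf a\|^2+\|\mathbf d\|^2\big).
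$$

Taking $\mathbf a=\mathbf 0$ and $\mathbf d\in\ker(I-\boldsymbol\Delta\mathbf F)$ forces $\mathbf d=\mathbf 0$, so $I-\boldsymbol\Delta\mathbf F$ is invertible. Taking $\mathbf a$ arbitrary and $\mathbf d=(I-\boldsymbol\Delta\mathbf F)^{-1}\boldsymbol\Delta\mathbf H\mathbf a$ gives (19). ■
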